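# The Price of Reversibility in Gromov-Monge Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversible Gromov-Monge (RGM) sampler of Hur, Guo and Liang learns a forward map and a backward map, tied together by a binding constraint. Over measurable maps this constraint is free: on non-atomic spaces, the Gromov-Wasserstein, Gromov-Monge and RGM distances coincide. This paper asks whether it stays free when the maps must be $L$-Lipschitz. For $C^2$ costs on the $d$-dimensional cube, we determine the worst-case excess over the Gromov-Wasserstein objective up to constant factors. For forward maps alone, it is $L^{-2/3}$ in every dimension $d\ge2$. For reversible pairs, it does not decay when $d=1$, is $L^{-1/2}$ when $d=2$, and is $L^{-2/3}$ when $d\ge3$. The upper bounds come from explicit maps that preserve measure exactly. The planar obstruction is topological, and combines expansion with a separator theorem for string graphs. We also obtain the sharp rate at which bi-Lipschitz maps of the square approximate couplings.

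## 1 Introduction

A transform sampler produces draws from a target distribution $\nu$ by applying a map $F$ to draws from a simple distribution $\mu$. Many maps do this, so one needs a principle for choosing among them. Hur, Guo and Liang [8] choose a map that distorts pairwise costs as little as possible. They learn it together with a backward map $B$, under the *binding constraint*
$$(\mathrm{Id},F)_\#\mu=(B,\mathrm{Id})_\#\nu .$$
The optimal value defines their reversible Gromov-Monge (RGM) distance. Dropping $B$ gives the Gromov-Monge (GM) distance, and allowing all couplings gives the Gromov-Wasserstein (GW) distance. Theorem 3 of [8] states that $\mathrm{GW}=\mathrm{GM}=\mathrm{RGM}$ for non-atomic measures and bounded costs.

The maps behind this equality cut the space into small pieces and shuffle them. A sampler built from neural networks is instead Lipschitz, and its Lipschitz constant governs its stability. How large must that constant be to approach the GW value? Does the backward map make it larger? We show that the answer to the second question depends on the dimension.

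**Main contributions.**

- We find the sharp worst-case rates for $C^2$ costs. To come within $\varepsilon$ of $\mathrm{GW}^2$ in dimension $d\ge2$, a forward map needs a Lipschitz constant of order $\varepsilon^{-3/2}$. A reversible pair needs the same order when $d\ge3$, and order $\varepsilon^{-2}$ when $d=2$.
- We show that both exponents occur for fixed costs. One pair of analytic positive semidefinite kernels forces the rate $L^{-2/3}$. One pair of $C^2$ costs forces the planar rate up to a power of $\log L$.
- We prove a sharp quantitative form of the Brenier-Gangbo approximation theorem in the plane.

**Organization.** Related work is reviewed below, and Section 2 fixes the setting. Section 3 states the results and Section 4 discusses their scope. All proofs are in the supplementary material.

### 1.1 Related Literature

The GW distance is due to Mémoli [12]. Its equality with GM and RGM [8, 13] rests on the density theorem of Brenier and Gangbo [2]. In linear optimal transport, penalties on the regularity of the map have been studied by $\Gamma$-convergence in [4] and recently in [3]. To our knowledge, no rate in the Lipschitz constant was known for GM or RGM, and no quantitative separation between them.

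Several of our tools have precedents. Approximating volume-preserving maps by permutations of cubes, with a contrast between two and three dimensions, goes back to Shnirelman [17], who measured kinetic action. Dymond and Kaluža [5] build bi-Lipschitz maps by swapping points inside disjoint tubes. The exponent $2/3$ reflects a balance between oscillation and interfaces that is familiar from Müller [14]. Our planar construction uses a classical twist map, close to Neal's rewriting of a Markov transition as a volume-preserving map [15]. That expansion forces many crossings is a standard principle in graph drawing [9, 16].

## 2 Background

We begin with notation. We write $|\cdot|$ for the Euclidean norm, $\lambda$ for Lebesgue measure, and $W_2$ for the Wasserstein-2 distance. The relation $a\precsim b$ means $a\le Cb$ with $C$ depending only on $d$, and $a\asymp b$ means $a\precsim b\precsim a$. Throughout, $\mathcal X=\mathcal Y=[0,1]^d$ and $\mu=\nu=\lambda$. Let $\mathcal C$ be the class of symmetric $C^2$ functions on $\mathcal X\times\mathcal X$ whose partial derivatives of order $0$, $1$ and $2$ are bounded by one. Up to scaling, it contains the inner product, the squared distance and the RBF kernels.

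### 2.1 Gromov-Wasserstein and the Binding Constraint

Fix $c_{\mathcal X},c_{\mathcal Y}\in\mathcal C$. For $z=(x,y)$, $z'=(x',y')$ and a probability measure $\gamma$ on $\mathcal X\times\mathcal Y$, put
$$q(z,z')=\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)^2,\qquad Q(\gamma)=\iint q\,d\gamma\,d\gamma .$$
Then $\mathrm{GW}^2$ is the minimum of $Q$ over couplings of $\mu$ and $\nu$. Write $\gamma_F=(\mathrm{Id},F)_\#\mu$, and let $\mathcal I(\mu,\nu)$ be the set of pairs satisfying the binding constraint. For such a pair, the objective of [8] is
$$\int\big(c_{\mathcal X}(x,B(y))-c_{\mathcal Y}(F(x),y)\big)^2\,d\mu\otimes\nu=Q(\gamma_F).$$

### 2.2 Lipschitz Samplers

**Definition 1.** For $L\ge1$, let
$$\begin{aligned}\mathrm{GM}_L^2&=\inf\{Q(\gamma_F): F_\#\mu=\nu,\ \mathrm{Lip}\,F\le L\},\\ \mathrm{RGM}_L^2&=\inf\{Q(\gamma_F):(F,B)\in\mathcal I(\mu,\nu),\ \mathrm{Lip}\,F\le L,\ \mathrm{Lip}\,B\le L\}.\end{aligned}$$

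Clearly $\mathrm{GW}\le\mathrm{GM}_L\le\mathrm{RGM}_L$. For continuous $F$ and $B$, the supports of the two measures in the binding constraint are the two graphs. Hence $(F,B)\in\mathcal I(\mu,\nu)$ exactly when $F$ is a measure-preserving homeomorphism and $B=F^{-1}$. In particular, cubes of different dimensions admit no continuous reversible pair, which is why we take equal dimensions.

## 3 Summary of Results

### 3.1 Sharp Approximation Rates

**Theorem 1.** *For $L\ge1$, with suprema over $c_{\mathcal X},c_{\mathcal Y}\in\mathcal C$,*
$$\sup\big(\mathrm{GM}_L^2-\mathrm{GW}^2\big)\asymp L^{-2/3}\quad(d\ge2),\qquad \sup\big(\mathrm{RGM}_L^2-\mathrm{GW}^2\big)\asymp\begin{cases}1,&d=1,\\ L^{-1/2},&d=2,\\ L^{-2/3},&d\ge3.\end{cases}$$

**Remark 1.** The same rates hold for large $L$ when $\mu$ and $\nu$ have positive $C^2$ densities on the cube, with constants depending on the densities. Indeed, the Knothe-Rosenblatt maps are then $C^2$ diffeomorphisms. They reduce the problem to Lebesgue measure and change all norms by constant factors.

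**Overview of the proof.** A map that resolves a coupling at scale $1/n$ loses $n^{-2}$, because first-order errors cancel. It also loses the mass spent in transit between the images of neighboring cells. If these images can be joined by paths of bounded length, that mass is about $n/L$. In the plane, injectivity can force paths of length $n$, and the mass becomes $n^2/L$. Balancing the two losses gives the two exponents.

### 3.2 Lower Bounds for Fixed Costs

Extra smoothness of the costs cannot improve the exponent $2/3$.

**Theorem 2.** *Let $d\ge1$, and put*
$$f(x)=(\cos\pi x_1,\dots,\cos\pi x_d),\qquad g(y)=(\cos2\pi y_1,\cos\pi y_2,\dots,\cos\pi y_d).$$
*For $c_{\mathcal X}=\langle f(x),f(x')\rangle$ and $c_{\mathcal Y}=\langle g(y),g(y')\rangle$, we have $\mathrm{GW}=0$ and $\mathrm{GM}_L^2\succsim L^{-2/3}$ for all $L\ge1$.*

The next result gives the planar obstruction.

**Theorem 3.** *Let $d=2$.*

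*(i) For each $L\ge1$, there are costs in $\mathcal C$ with $\mathrm{RGM}_L^2-\mathrm{GW}^2\succsim L^{-1/2}$.*

*(ii) There is one pair of costs in $\mathcal C$ with $\mathrm{RGM}_L^2-\mathrm{GW}^2\succsim L^{-1/2}(\log 2L)^{-5}$ for all $L\ge1$.*

*Both bounds remain true if $B$ is only required to be continuous.*

**Remark 2.** For the costs in Theorem 3, the GW value is attained by a measurable reversible pair. By Theorem 1, it is also approached at rate $L^{-2/3}$ by Lipschitz forward maps. The slower rate appears only when regularity and reversibility are required together.

### 3.3 Approximating Couplings in the Plane

**Corollary 4.** *Let $d=2$ and $L\ge1$. With $\gamma$ ranging over couplings, and $F$ over measure-preserving homeomorphisms with $\mathrm{Lip}\,F,\mathrm{Lip}\,F^{-1}\le L$,*
$$\sup_\gamma\inf_F W_2(\gamma,\gamma_F)\asymp L^{-1/4}.$$

## 4 Discussions

**Approximation and estimation.** The statistical bound in [8] compares the fitted pair with the best pair in a function class. Theorem 1 concerns the complementary error, caused by restricting the class. It treats the exactly constrained problem. We do not determine how the planar obstruction weakens when the binding constraint is replaced by a finite penalty.

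**Smoother costs.** For $d\ge3$, Theorems 1 and 2 give the exponent $2/3$ for every smoothness class from $C^2$ to analytic. In the plane, the costs in Theorem 3 are bounded only in $C^2$. For analytic planar costs, we leave the worst-case exponent between $1/2$ and $2/3$.

---

## SUPPLEMENTARY MATERIAL

- Section A replaces an optimal coupling by a matrix on a grid.
- Section B realizes such matrices by Lipschitz maps.
- Section C proves the lower bounds and completes the main proofs.
- Section D states three results quoted from the literature.

For $n\ge4$, divide the cube into $N=n^d$ closed cells $\Omega_i$ of side $1/n$, with centers $o_i$. We identify a doubly stochastic $N\times N$ matrix $P$ with the measure $N^{-1}\sum_{i,j} P_{ij}\delta_{(o_i,o_j)}$.

## A Discretization

Since $q$ is bounded, a change of $O(n^{-2})$ in total variation changes $Q$ by $O(n^{-2})$. We use this freely, together with the following lemma.

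**Lemma A.1.** *Let $Z\sim\gamma$ be independent of a random seed $\omega$, and let $Z'$ have conditional law $\gamma_\omega$ given $\omega$. Then*
$$\mathbb E\,Q(\gamma_\omega)-Q(\gamma)\precsim\mathbb E\big|\mathbb E[Z'-Z\mid Z]\big|+\mathbb E|Z'-Z|^2 .$$

*Proof.* Take two copies $(Z_1,Z_1')$ and $(Z_2,Z_2')$ that are conditionally independent given $\omega$. Expand $q(Z_1',Z_2')$ around $(Z_1,Z_2)$. The derivatives of $q$ up to order two are bounded, and $\mathbb E[Z_1'-Z_1\mid Z_1,Z_2]=\mathbb E[Z_1'-Z_1\mid Z_1]$. ∎

**Lemma A.2.** *There is a doubly stochastic $P$ with*
$$Q(P)\le\mathrm{GW}^2+O(n^{-2}).\tag{1}$$

*Proof.* Draw $Z$ from an optimal coupling. Round each coordinate independently and without bias to one of the two adjacent center coordinates. Within $1/(2n)$ of $0$ or $1$, round to the nearest one instead. Both rounded marginals are uniform on the centers. The displacement is $O(1/n)$, and it is biased only on an event of probability $O(1/n)$. Apply Lemma A.1. ∎

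**Lemma A.3.** *If $d\ge3$, then (1) holds for a permutation matrix on the grid of side $1/(2n)$.*

*Proof.* Let $\mathbb G=(\mathbb Z/2n\mathbb Z)^d$ and $M=|\mathbb G|$. Fold $\mathbb G$ onto the centers by the coordinatewise map
$$\pi(k)=\pi(-1-k)=(k+\tfrac12)/n,\qquad 0\le k<n .$$
Draw $Z_1,\dots,Z_M$ independently from the matrix $P$ of Lemma A.2, and choose uniform lifts $(a_k,b_k)\in\mathbb G^2$. Then the $a_k$ are i.i.d. uniform on $\mathbb G$, and so are the $b_k$.

Choose $\alpha$ uniformly among the bijections $[M]\to\mathbb G$ that minimize $\sum_k\mathrm{dist}(a_k,\alpha_k)^2$. Choose $\beta$ in the same way for the $b_k$. By Lemma D.1, the triangle inequality for $W_2$ and exchangeability, $h=\alpha_1-a_1$ satisfies $\mathbb E|h|^2\precsim1$. So $\xi=\pi(\alpha_1)-\pi(a_1)$ satisfies $\mathbb E|\xi|^2\precsim n^{-2}$.

By invariance under translations and negation, $h$ is symmetric and independent of $a_1$. In one dimension, the unit second difference of $\pi$ has size $1/n$ at four points and vanishes elsewhere. Therefore
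$$\mathbb E\big|\mathbb E[\xi\mid a_1]\big|\le\tfrac12\mathbb E\,|\pi(a_1+h)+\pi(a_1-h)-2\pi(a_1)|\precsim n^{-2}\,\mathbb E|h|^2\precsim n^{-2}.$$
The variables $\mathbb E[\xi\mid a_1,a_k]-\mathbb E[\xi\mid a_1]$, for $k\ge2$, are projections of $\xi$ onto mutually orthogonal subspaces of $L^2$. They have equal norms, so each norm is at most $\|\xi\|_2/\sqrt{M-1}\precsim n^{-2}$. Hence $\mathbb E|\mathbb E[\xi\mid a_1,a_2]|\precsim n^{-2}$. Conditioning also on $b_1,b_2$ does not change this conditional expectation. The same estimates hold for $\beta$.

Put $Z_k'=(\pi(\alpha_k),\pi(\beta_k))$. Taylor's formula now gives $\mathbb E\,q(Z_1',Z_2')\le Q(P)+O(n^{-2})$. Diagonal terms contribute $O(1/M)$, so some realization of $M^{-1}\sum_k\delta_{Z_k'}$ satisfies (1).

This measure uses each cell exactly $2^d$ times on each side. In each cell, assign these uses to its $2^d$ subcells by a uniform random bijection. The result is a permutation, and the displacements are unbiased. Apply Lemma A.1. ∎

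In the plane, the matching estimate above loses a logarithm. We use sparse matrices instead.

**Lemma A.4.** *If $d=2$, then (1) holds for a doubly stochastic $P$ with fewer than $83N$ nonzero entries.*

*Proof.* Let $P$ minimize $Q(P)-\tau N^{-2}\sum P_{ij}^2$ over doubly stochastic matrices, where $\tau$ is a large constant. The subtracted term is at most $\tau/N$, so (1) holds.

Suppose that $P$ has $83N$ distinct support points $z_e\in[0,1]^4$, and let $H=(q(z_e,z_{e'}))_{e,e'}$. A vector $v$ on these points with zero row and column sums is a feasible perturbation in both directions. Minimality gives $v^\top Hv\ge\tau|v|^2$.

Divide $[0,1]^4$ into $\lceil\sqrt n\rceil^4\le16N$ equal cubes. Require also that $\sum v_e\delta_{z_e}$ annihilate the affine functions on each cube. There are at most $2N+80N$ constraints in total, so $N$ orthonormal vectors $v_l$ satisfy them. For these vectors, we may replace $H$ by the matrix $H'$ of first-order Taylor remainders in the first variable. Its entries are $O(1/n)$. Thus
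$$N\tau^2\le\sum_l(v_l^\top H'v_l)^2\le\|H'\|_{\mathrm F}^2\precsim N^2/n^2=N,$$
which is false for large $\tau$. ∎

## B Construction of the Maps

We use one elementary family of maps twice. Let $\omega:[0,1]\to\mathbb R$ be Lipschitz. For $x\in[-1,1]^d$, define $R_\omega(x)$ by moving $(x_1,x_2)$ counterclockwise along the centered square through it, by the fraction $\omega(\|x\|_\infty)$ of its perimeter. This map preserves $\|x\|_\infty$ and, by Fubini's theorem, Lebesgue measure. Its inverse is $R_{-\omega}$, and $\mathrm{Lip}\,R_\omega\precsim1+\mathrm{Lip}\,\omega$. The values $\omega=\pm\frac14$ and $\omega=\frac12$ give quarter turns and a half turn.

### B.1 Reversible Maps in Dimension at Least Three

**Proposition B.1.** *Let $d\ge3$ and let $P$ be a permutation matrix. There is a measure-preserving homeomorphism $F$ with $\mathrm{Lip}\,F^{\pm1}\precsim n^3$ and $Q(\gamma_F)\le Q(P)+O(n^{-2})$.*

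*Proof.* **Step 1: stages.** By König's edge-coloring theorem, a permutation of $[n]\times[n]^{d-1}$ is a product of three permutations. The outer two change only the first coordinate, and the middle one preserves it. Also, every permutation is a product of two involutions. By induction on $d$, our permutation is a product of $m=4d-2$ involutions, each moving cells along rows in one coordinate direction. We call these the stages.

**Step 2: inflation.** Put $\theta=n^{-2}$ and $\kappa=1/(20m)$. Rescale so that cells have side $2+2\theta$. Let
$$C_i=o_i+[-1,1]^d,\qquad K_i=o_i+[-\kappa,\kappa]^d .$$
Define a homeomorphism $\Psi$ of $C_i$, radial about $o_i$, as follows. For $r\ge\kappa$, it sends sup-norm radius $r$ to $(1-\theta+\theta r^d)^{1/d}$. On $K_i$, it is the matching dilation.

Then $\Psi$ fixes $\partial C_i$ and has Jacobian $\theta$ outside $K_i$. Moreover, $\|D\Psi\|\precsim1$ and $\|D\Psi^{-1}\|\precsim1/\theta$. The *core* $\Psi(K_i)$ is a concentric cube that fills a fraction $1-O(\theta)$ of the cell.

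**Step 3: tubes.** Fix a stage $t$, with direction $a$, and one row. Use coordinates $(x,y,z,w)$ centered on the axis of the row. Here $x$, $z$ and $y$ are the coordinates $a$, $a+1$ and $a+2$ modulo $d$, and $w$ collects the others. The centers in the row are at $x_1<\dots<x_n$.

In an auxiliary copy of the row, attach to the cubes $C_i$ the beam
$$\{x_1-1\le x\le x_n+1,\ \ |y|\le1,\ \ 1\le z\le2,\ \ \|w\|_\infty\le1\}.$$
Let $\Psi_t$ equal $\Psi$ on the cubes, and let it act by $z\mapsto1+\theta(z-1)$ on the beam. It embeds this region in the actual row, with Jacobian $\theta$ outside the $K_i$.

Choose disjoint intervals $J_1,\dots,J_m\subset(-1,1)$ of length $4\kappa$. Divide $J_t$ into $n$ equal lanes $J_{t,i}$. For each transposition $i<j$ in the row, put $\xi=\min(x-x_i,\,x_j-x)$ and define the tube
$$\{\xi\ge-2\kappa,\ \ y\in Y(\xi),\ \ |z-b(\xi)|\le2\kappa,\ \ \|w\|_\infty\le2\kappa\}.$$
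The height $b$ and the endpoints of the interval $Y$ interpolate linearly between these values:

| $\xi$ | $\le1/5$ | $2/5$ | $3/5$ | $4/5$ | $\ge1$ |
|---|---|---|---|---|---|
| $Y$ | $[-2\kappa,2\kappa]$ | $J_t$ | $J_t$ | $J_{t,i}$ | $J_{t,i}$ |
| $b$ | $0$ | $0$ | $5/4$ | $5/4$ | $7/4$ |

The tube contains $K_i\cup K_j$ and lies in the union of $C_i$, $C_j$ and the beam. Its part with $\xi\ge3/5$ lies outside the cubes.

The tubes in one row have disjoint interiors. Indeed, at a given $x$, at most one tube has $\xi<1$, and the others occupy their own lanes at height $7/4$. That one tube is either at height at most $5/4$ or in its own lane.

Call the images under $\Psi_t$ the *actual tubes*. Outside the cubes, actual tubes of different stages are disjoint. For stages in the same direction, this follows from the choice of the $J_t$. For different directions, consider a point outside the cubes in a tube of direction $a$. Relative to the center of its cell, coordinate $a+1$ exceeds one, and every coordinate other than $a$ and $a+1$ is less than one in absolute value. A common point for directions $a\ne a'$ would force $a'=a+1$ and $a=a'+1$ modulo $d$. This is impossible for $d\ge3$.

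**Step 4: swaps.** Map each tube onto $[-1,1]^d$ by a chart $\Gamma$. Its first coordinate is $s(x)$, with $s'$ proportional to the length $|Y|$. Its other coordinates normalize the cross-section affinely. The Jacobian of $\Gamma$ is constant. Since $\int|Y|\,dx\asymp1$ and $|Y|\succsim1/n$,
$$\|D\Gamma^{\pm1}\|\precsim n,\qquad|\partial_z\Gamma|\precsim1,\qquad\|D\Gamma^{\pm1}\|\precsim1\ \text{ where }\xi\le3/5.\tag{2}$$
The sets $\Gamma(K_i)$ and $\Gamma(K_j)$ lie in $[-1+c,1-c]^d$ for some $c=c(d)>0$. By the symmetry of the tube, the half turn in the first two coordinates exchanges them. Fix a Lipschitz $\omega$ with $\omega=\frac12$ on $[0,1-c]$ and $\omega(1)=0$. Define
$$F_t=\Psi_t\,\Gamma^{-1}R_\omega\,\Gamma\,\Psi_t^{-1}$$
on each actual tube of stage $t$, and let $F_t$ be the identity elsewhere. This homeomorphism exchanges the required cores. It preserves measure, because $\Gamma^{-1}R_\omega\Gamma$ preserves both Lebesgue measure and $K_i\cup K_j$. Put $F=F_m\circ\dots\circ F_1$.

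**Step 5: Lipschitz constants.** We measure all stages in one norm. At almost every point $p$, set
$$\|v\|_p=\begin{cases}|D\Psi^{-1}(p)\,v|&\text{in the cubes},\\ |D(\Gamma\Psi_t^{-1})(p)\,v|&\text{in an actual tube, outside the cubes},\\ |v|&\text{elsewhere}.\end{cases}$$
This is well defined by Step 3. In a beam, $\Psi_t^{-1}$ stretches only the $z$ direction. So (2) and $n\le1/\theta$ give
$$n^{-1}|v|\precsim\|v\|_p\precsim\theta^{-1}|v| .$$
By the last bound in (2), $\|v\|_p\asymp|D(\Gamma\Psi_t^{-1})(p)v|$ on the whole of each actual tube. Hence each $DF_t^{\pm1}$ is bounded by a constant in these norms, and so is $DF^{\pm1}$. Returning to the Euclidean norm gives $\mathrm{Lip}\,F^{\pm1}\precsim n/\theta=n^3$.

Finally, $F$ permutes the cores according to $P$. The uniform measure on a core has mean $o_i$, and the cores miss a fraction $O(n^{-2})$ of the mass. Apply Lemma A.1. ∎

### B.2 Reversible Maps in the Plane

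**Proposition B.2.** *Let $d=2$ and let $P$ be doubly stochastic. There is a measure-preserving homeomorphism $F$ with*
$$\mathrm{Lip}\,F^{\pm1}\precsim n^4,\qquad Q(\gamma_F)\le Q(P)+O(n^{-2}),\qquad W_2(\gamma_F,P)\precsim1/n .$$

*Proof.* Rescale the square to $[0,n]^2$. Number its cells row by row, in alternating directions.

**Step 1: folding a strip.** We first define an area-preserving piecewise affine homeomorphism of $[0,2]\times[0,1]$. It sends the apex $(\frac32,\frac34)$ to $(\frac32,\frac12)$, and extends the following boundary map conically:

- the left side is fixed;
- the bottom goes to the bottom and the right side, with a break at $(\frac43,0)$;
- the right side goes to the right half of the top;
- the top goes to the left half of the top.

The five pairs of corresponding triangles have equal areas, namely $\frac34,\frac12,\frac14,\frac14,\frac14$.

Apply this map at the right end of $[0,n]\times[0,1]$, its centrally symmetric copy at the left end, and the identity in between. The two end segments go to $[n-1,n]\times\{1\}$ and $[0,1]\times\{0\}$. Extend to the strip $[0,N]\times[0,1]$ by successive reflections: reflect the parameter in the end of one row, and the image in the line between that row and the next.

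This gives a continuous area-preserving map $\Phi$ from the strip onto the square. It is affine on finitely many pieces, with $\|D\Phi^{\pm1}\|\precsim1$. Two distinct points have the same image only if both lie on the boundary of the strip. Away from the ends of the rows, $\Phi$ is an isometry taking $[k-1,k]\times[0,1]$ to cell $k$.

Thus a homeomorphism $T$ of the strip that fixes its boundary induces a homeomorphism $\Phi T\Phi^{-1}$ of the square. Its Lipschitz constants exceed those of $T^{\pm1}$ by at most a constant factor.

**Step 2: a smooth coupling.** Put $m=N-2$. Restrict $P$ to the indices $3,\dots,N-2$. Complete it to a doubly stochastic matrix $P^\circ$ on those indices, adding total mass at most four. On the indices $2,\dots,N-1$, define
$$\tilde P_{kl}=\begin{cases}1/m,&k\text{ or }l\in\{2,N-1\},\\ (1-\tfrac3m)P^\circ_{kl}+\tfrac1{m(m-2)},&\text{otherwise}.\end{cases}$$
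This matrix is doubly stochastic, and its entries are at least $N^{-2}$. After normalization, it differs from $P$ by $O(1/N)$ in total variation.

Let $\psi_2,\dots,\psi_{N-1}$ be the piecewise linear partition of unity on $[1,N-1]$ with nodes $k-\frac12$, taken constant beyond the extreme nodes. Each $\psi_k$ has integral one. Put
$$\rho(\xi,\xi')=\sum_{k,l}\tilde P_{kl}\psi_k(\xi)\psi_l(\xi'),\qquad u=\int_1^{\xi'}\rho(\xi,s)\,ds,\qquad v=\int_1^{\xi}\rho(s,\xi')\,ds .$$
Then $N^{-2}\le\rho\le1$, and $\rho$ integrates to one in each variable. Also $|\partial_\xi u|\le2$ and $|\partial_{\xi'}v|\le2$. On the boundary of $[1,N-1]^2$, we have $\rho=1/m$.

**Step 3: the twist map.** The maps $A(\xi,\xi')=(\xi,u)$ and $A'(\xi,\xi')=(\xi',1-v)$ are homeomorphisms onto $[1,N-1]\times[0,1]$. Both have bounded derivatives and Jacobian $\rho$. Hence $T=A'A^{-1}$ preserves area, and $\mathrm{Lip}\,T^{\pm1}\precsim N^2$.

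Rescale the second coordinate so that $T$ acts on the inner rectangle $[1,N-1]\times[\frac1N,1-\frac1N]$. When the strip is normalized affinely to $[-1,1]^2$, this rectangle becomes $\{\|x\|_\infty\le1-2/N\}$. On its boundary, $T$ is a clockwise quarter turn, because $\rho=1/m$ there.

Extend $T$ by $R_\omega$, with $\omega$ going linearly from $-\frac14$ at $1-2/N$ to $0$ at $1$. The extension has Lipschitz constants $O(N)$ in normalized coordinates, and thus $O(N^2)$ on the strip. It fixes the boundary of the strip.

**Step 4: the error.** Let $r$ be the reflection of the strip in its long axis. Toss a fair coin to choose $T$ or $rTr$, and let $F$ be the induced map of the square.

Outside a fraction $O(1/N)$ of its mass, the graph of the chosen strip map is generated as follows. Draw $(k,l)\sim\tilde P/m$, then $\xi\sim\psi_k$ and $\xi'\sim\psi_l$, and read the transverse coordinates from $u$, $v$ and the coin. Given $(k,l)$, the coin makes both transverse means equal to $\frac12$. The longitudinal means are $k-\frac12$ and $l-\frac12$, except for the extreme indices.

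In the unit square, the resulting point is therefore within $O(1/n)$ of $(o_k,o_l)$. Its displacement is unbiased unless $k$ or $l$ is within three cells of the end of a row, which has probability $O(1/n)$. Lemma A.1 gives the bound on $Q$ for one outcome of the coin. The bound on $W_2$ holds for both. ∎

### B.3 Forward Maps in the Plane

**Proposition B.3.** *Let $d=2$, and let $P$ be doubly stochastic with at most $83N$ nonzero entries. There is a measure-preserving $F$ with $\mathrm{Lip}\,F\precsim n^3$ and $Q(\gamma_F)\le Q(P)+O(n^{-2})$.*

*Proof.* **Step 1: reserving mass for transit.** Put $\theta=1/N$ and
$$a_i=\sum_j\min(P_{ij},\theta),\qquad b_j=\sum_i\min(P_{ij},\theta).$$
These numbers are at least $\theta$, and their common average $\bar a$ is at most $83\theta$. Let $\eta=\theta/(2\bar a)\in[\frac1{166},\frac12]$.

The lists $((1-\eta)a_i)_i$ and $(b_j-\theta/2)_j$ have equal sums. Lay each out as consecutive intervals on one segment, and let $r_{ij}$ be the length of the overlap of intervals $i$ and $j$. Define $P'_{ij}=(P_{ij}-\theta)_++r_{ij}$. Its row sums are $1-\eta a_i$, its column sums are $1-\theta/2$, and $\sum|P'_{ij}-P_{ij}|\precsim N\theta$.

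The number $\ell_i$ of positive entries in row $i$ satisfies
$$1\le\ell_i\le a_i/\theta+2+2a_i/\theta\le5a_i/\theta .$$
Hence $\tau_i:=\eta a_i/(4\ell_i)\succsim\theta$.

**Step 2: coordinates on a cell.** Fold a cell by its eight symmetries onto a triangle. Split the triangle by a median from an endpoint of its side on the cell boundary. Map the two halves affinely onto the two halves of a unit square, cut along a diagonal. This gives an $O(n)$-Lipschitz map $x\mapsto(t,\phi)\in[0,1]^2$ that sends uniform measure to uniform measure. It is invariant under the symmetries of the cell, and we arrange that $t=0$ on the cell boundary. The maps of adjacent cells agree on their common edge.

**Step 3: tours.** Regard $t$ as time, and define a map $F_0$ on $\Omega_i$ by a tour starting at $(0,\phi)$. For each $j$ with $P'_{ij}>0$, write $\Omega_j=[\alpha,\alpha+\frac1n]\times[\beta,\beta+\frac1n]$ and make the following excursion.

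1. Traverse $\big(s,\,(1-s)\phi+s(\beta+\phi/n)\big)$ from $s=0$ to $s=1$, at constant speed in $s$ and in time $\tau_i$.
2. Traverse $(s,\beta+\phi/n)$ from $s=1$ to $s=0$. The time spent per unit length is $\tau_i+\frac n2P'_{ij}\mathbf 1_{[\alpha,\alpha+1/n]}(s)$.
3. Retrace both motions.

The total time is $4\ell_i\tau_i+\sum_jP'_{ij}=1$. On cell boundaries, $F_0=(0,\phi)$. So $F_0$ is continuous, and $\mathrm{Lip}\,F_0\precsim n/\theta$.

Separating the time proportional to $P'_{ij}$ from the time proportional to $\tau_i$ gives
$$\gamma_{F_0}=(1-\theta/2)\gamma'+(\theta/2)\gamma''.$$
Here $\gamma'$ is a mixture with weights proportional to $P'_{ij}$. In component $(i,j)$, the point $x$ is symmetric about $o_i$, and $y$ is uniform on $\Omega_j$. Lemma A.1 gives $Q(\gamma_{F_0})\le Q(P)+O(\theta)$.

**Step 4: exact marginals.** The second marginal of $\gamma'$ is $\lambda$. That of $\gamma''$ is a mixture of laws of $(s,V(s,\phi))$, with $(s,\phi)$ uniform, $|\partial_sV|\le1$ and $\partial_\phi V\ge1/n$.

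Thus $y_1$ is uniform under $(F_0)_\#\lambda$. The conditional distribution function of $y_2$ given $y_1$ has the form
$$H(y)=(1-\theta/2)y_2+(\theta/2)H_1(y),\qquad 0\le H_1\le1,\qquad \mathrm{Lip}\,H_1\precsim n .$$
Compose $F_0$ with $y\mapsto(y_1,H(y))$. The result preserves measure, by the probability integral transform. This last map is $O(1)$-Lipschitz and moves points by at most $\theta/2$, so both estimates persist. ∎

## C Lower Bounds

### C.1 Analytic Costs

*Proof of Theorem 2.* The function $g$ is the composition of $f$ with the measure-preserving tent map in the first coordinate. So $\mathrm{GW}=0$.

Let $F$ be measure-preserving and $L$-Lipschitz. We have $\int ff^\top=\int gg^\top=I_d/2$. Hence the singular values $s_k$ of $\int f\,(g\circ F)^\top$ are at most $\frac12$, and
$$Q(\gamma_F)=2\sum_k(\tfrac14-s_k^2)\ge\sum_k(\tfrac12-s_k).$$
Take any $\varepsilon>0$ with $\varepsilon^2\ge2Q(\gamma_F)$. The singular value decomposition gives an orthogonal matrix $O$ with
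$$\int|Of-g\circ F|^2=d-2\sum_ks_k\le\varepsilon^2 .$$
We show that $L\varepsilon^3\succsim1$. We may assume that $\varepsilon$ is small.

Fix a small cube $U$ about the center of $\mathcal X$ on which $|f|\le\frac12$. Let $\zeta(y)$ be $8(y_1-\frac12)$ truncated to $[-1,1]$, and put $w=\zeta\circ F$. Where $|w|<1$, the first coordinate of $g\circ F$ is below $-0.7$. Therefore $\lambda(U\cap\{|w|<1\})\le25\varepsilon^2$. Since $\nabla w=0$ almost everywhere on $\{|w|=1\}$,
$$\int_U|\nabla w|\precsim L\varepsilon^2.\tag{3}$$

The map $f$ is injective on $\mathcal X$ and bi-Lipschitz on $U$. So every Lipschitz $\phi$ supported in $U$ can be written as $\tilde\phi(Of)$, with $\mathrm{Lip}\,\tilde\phi\precsim\mathrm{Lip}\,\phi$ on $\mathbb R^d$. Under $y_1\mapsto1-y_1$, the function $g$ is even and $\zeta$ is odd. Hence $\int\tilde\phi(g\circ F)\,w=\int\tilde\phi(g)\,\zeta=0$, which gives
$$\Big|\int\phi w\Big|\precsim\varepsilon\,\mathrm{Lip}\,\phi.\tag{4}$$

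Fix a nonzero smooth cutoff $0\le\chi\le1$ supported in the interior of $U$. Let $w_r$ be a mollification of $w$ at a small scale $r$. By (3), and by (4) with $\phi=\chi w_r$,
$$1\precsim\int\chi w^2=\int\chi w_rw+\int\chi(w-w_r)w\precsim\frac\varepsilon r+rL\varepsilon^2 .$$
Taking $r$ to be a large constant multiple of $\varepsilon$ gives $L\varepsilon^3\succsim1$. ∎

### C.2 Linear Costs inside Gromov-Wasserstein

Until Section C.5, let $d=2$ and $W=[0,\frac12]\times[0,1]$.

**Lemma C.1.** *Let $a_p,b_p$, for $p\le m$, vanish outside $W$ and have $C^2$ norms at most $A$. There are $c_{\mathcal X},c_{\mathcal Y}\in\mathcal C$, a number $q_0$, and a constant $c=c(m,A)>0$ such that every coupling satisfies*
$$Q(\gamma)\ge q_0+c\int\sum_pa_p(x)b_p(y)\,d\gamma .$$
*Equality holds for $\gamma=\gamma_T$ if $T$ preserves measure, maps $W$ to itself, and fixes all other points.*

*Proof.* Let $h$ be a smooth function of $x_1$ that vanishes for $x_1\le\frac12$ and is strictly increasing afterwards. Choose smooth functions $\chi_p$ with disjoint compact supports in $(0,\max h)$, such that $e_p=\chi_p\circ h$ satisfies $\int e_p=0$ and $\int e_p^2=1$. For $\Lambda\ge1$, set
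$$\begin{aligned}c_{\mathcal X}(x,x')&=\Lambda\big(h(x)+h(x')\big)+\sum_p\big(a_p(x)e_p(x')+e_p(x)a_p(x')\big),\\ c_{\mathcal Y}(y,y')&=\Lambda\big(h(y)+h(y')\big)-\sum_p\big(b_p(y)e_p(y')+e_p(y)b_p(y')\big).\end{aligned}$$
Write $[u,v]=\int u(x)v(y)\,d\gamma$. Up to a term independent of $\gamma$, the value $Q(\gamma)/4$ equals
$$-\Lambda^2[h,h]-\Lambda\sum_p\Big([e_p,h]\textstyle\int a_p-[h,e_p]\int b_p\Big)+\displaystyle\sum_{p,p'}\big([a_p,b_{p'}][e_p,e_{p'}]+[a_p,e_{p'}][e_p,b_{p'}]\big).$$

Let $H=\int(h(x)-h(y))^2d\gamma$. Since the marginals agree, $[h,h]=\int h^2-H/2$ and $[e_p,e_p]=1+O(H)$.

The integrands of $[a_p,e_{p'}]$ and $[e_p,b_{p'}]$ vanish unless $|h(x)-h(y)|$ exceeds a positive constant. The same holds for $[e_p,e_{p'}]$ with $p\ne p'$. So all of these terms are $O(H)$.

Finally, expand an antiderivative of $\chi_p$ between $h(x)$ and $h(y)$, and integrate against $\gamma$. The increment integrates to zero, so $[e_p,h]$ and $[h,e_p]$ both equal $\int e_ph+O(H)$. Altogether,
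$$Q(\gamma)=\text{const}+4\sum_p[a_p,b_p]+2\Lambda^2H+O(\Lambda H),$$
where the implied constant depends on $m$ and $A$. Take $\Lambda$ large, and then scale both costs into $\mathcal C$. For the maps $T$ in the statement, $H=0$. ∎

### C.3 The Planar Obstruction

Fix a closed square $W_0$ in the interior of $W$, and a much smaller dyadic square $U$ near its center. In coordinates that identify $U$ with $[0,1]^2$, consider the four shears
$$(x_1+x_2,\,x_2),\quad(x_1+x_2-1,\,x_2),\quad(x_1,\,x_2+x_1),\quad(x_1,\,x_2+x_1-1).$$
Each is the time-one map of a quadratic Hamiltonian. Cutting off these Hamiltonians gives area-preserving diffeomorphisms $T_1,\dots,T_4$ that are the identity outside $W_0$. We arrange that they and their inverses agree on $U$ with the shears and their inverses. Put $T_0=\mathrm{Id}$ and $T_{-t}=T_t^{-1}$. On $U$, these are nine distinct affine maps.

By Lemma D.2, there is $h_0\in(0,1]$ such that every measurable $E\subset U$ satisfies
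$$\sum_{t=1}^4\lambda\{x\in U\cap T_t^{-1}U:\mathbf 1_E(x)\ne\mathbf 1_E(T_tx)\}\ge h_0\min\{\lambda(E),\lambda(U\setminus E)\}.\tag{5}$$

The next lemma says that a homeomorphism which visits several of these branches in most cells must spend substantial mass far from all of them.

**Lemma C.2.** *There are constants $\beta,\delta_0,n_0>0$ with the following property. Let $n\ge n_0$ be a power of two, and let $F$ be an $L$-Lipschitz measure-preserving homeomorphism. Suppose that, for each $t\in\{0,\dots,4\}$, all but a fraction $\beta$ of the cells in $U$ contain a point with $|F(x)-T_tx|\le1/n$. Then*
$$\lambda\Big\{x\in W_0:\min_{|t|\le4}|F(x)-T_tx|\ge\delta_0\Big\}\succsim n^2/L .$$

*Proof.* **Step 1: many intersections.** Form the intersection graph of the sets $F(\Omega_i)$ and the sets $\Omega_j$, for cells in $U$. Call these source and target vertices. Since $F$ is injective, only $O(n^2)$ edges join vertices of the same type.

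Let $S$ be a separator from Lemma D.3. We claim that $|S|\succsim n^2$, and we may assume that $S$ contains at most half of the vertices. Then some union of components of the remaining graph contains between one quarter and three quarters of all vertices. Let $E,E'\subset U$ be the unions of the cells indexing its source and target vertices.

Fix $t\in\{0,\dots,4\}$ and $x\in\Omega_i$. Suppose that:

- $\Omega_i$ contains a point $x_0$ with $|F(x_0)-T_tx_0|\le1/n$;
- the source vertex $F(\Omega_i)$ is not in $S$;
- the disc of radius $4/n$ about $T_tx$ lies in $U$ and meets no target cell in $S$.

This disc contains $F(x_0)$. Hence $F(\Omega_i)$ and all target cells meeting the disc lie in one component. It follows that $\mathbf 1_E(x)=\mathbf 1_{E'}(T_tx)$ on $U\cap T_t^{-1}U$, outside a set of measure at most $\varepsilon\lambda(U)$, where
$$\varepsilon=\beta+O(|S|/n^2+1/n).$$
The case $t=0$ gives $\lambda(E\triangle E')\le\varepsilon\lambda(U)$. So $\lambda(E)/\lambda(U)$ lies in $[\frac14-\varepsilon,\frac34+\varepsilon]$. By (5), $8\varepsilon\ge h_0(\frac14-\varepsilon)$, and thus $\varepsilon\ge h_0/36$. Taking $\beta=h_0/72$ and $n_0$ large proves the claim.

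Lemma D.3 now shows that at least $cn^4$ pairs $(i,j)$ satisfy $F(\Omega_i)\cap\Omega_j\ne\emptyset$, for a constant $c>0$. Call a pair *far* if $|o_j-T_to_i|\ge2\delta_0$ for all $|t|\le4$. Only $O(n^2(\delta_0n+1)^2)$ pairs are not far. Let $m_i$ count the far intersecting pairs with first index $i$. For small $\delta_0$ and large $n_0$,
$$\sum_im_i\succsim n^4.\tag{6}$$

**Step 2: from intersections to mass.** Fix $i$. Among the far cells meeting $F(\Omega_i)$, select $\succsim m_i$ points of $F(\Omega_i)$ at mutual distances at least $7/n$.

Let $V$ be a square concentric with $\Omega_i$, with side between $1/n$ and $2/n$. The set $F(V)$ contains the selected points and has area at most $4/n^2$. So it contains no disc of radius $2/n$. Its boundary is $F(\partial V)$, by invariance of domain. Thus, for each selected point $y$, some $x\in\partial V$ satisfies $|F(x)-y|\le2/n$.

An arc of $\partial V$ of length $1/(nL)$ starting at $x$ is then mapped within $3/n$ of $y$. The arcs for different $y$ are disjoint. For large $n_0$, they all lie in the set in the statement. Integrating over the side of $V$ shows that this set has area $\succsim m_i/(n^2L)$ inside the doubled cell. The doubled cells have bounded overlap, so (6) completes the proof. ∎

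**Remark 3.** The sharp separator theorem is needed only to avoid logarithms. With the earlier bound $O(\sqrt m\log m)$ of [11], the argument gives Theorem 3 up to a power of $\log L$.

### C.4 Proof of Theorem 3

Let $\delta$ be a small constant. For the scales $2^k\ge n_0$, choose numbers $\delta_k\ge0$ with $\sum_k\delta_k^2\le\delta^2$, and put $r_k=\delta_k2^{-k}$. Scales with $\delta_k=0$ are skipped.

**Step 1: marking discs.** Proceed from coarse to fine scales. For each cell of side $2^{-k}$ in $U$ and each color $t\in\{0,\dots,4\}$, draw an independent uniform point $x_b$ in the cell. Let $b$ be the closed disc of radius $r_k$ about $x_b$. Discard $b$ in either of two cases:

- $b\cup T_tb$ meets the corresponding set of another disc at this or an earlier scale;
- $|T_tx_b-T_sx_b|\le3\varrho$ for some $s\ne t$ with $|s|\le4$.

A conflict with a disc of scale $k'\le k$ places $x_b$ in a set of area $O(r_{k'}^2)$. There are $O(4^{k'})$ discs at that scale. So the expected fraction discarded for the first reason is $O(\sum\delta_{k'}^2)=O(\delta^2)$. The expected fraction discarded for the second reason tends to zero with $\varrho$, because distinct affine maps agree only on a null set.

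Fix $\delta$ and $\varrho$ small. At each scale, choose a realization in which each color loses its disc in at most a fraction $\beta/2$ of the cells. Enlarge $n_0$ so that every retained disc of color $t$ lies in $W_0$ and satisfies $|T_tx-T_sx|\ge2\varrho$ throughout, for all $s\ne t$. We also ensure that $b\cap T_tb=\emptyset$ when $t\ne0$.

Define $T^\star=T_t$ on each retained disc $b$ of color $t$, and $T^\star=T_{-t}$ on $T_tb$. Elsewhere, let $T^\star$ be the identity. This is a measure-preserving involution.

**Step 2: the costs.** Let $\varphi\ge0$ be smooth, supported in the unit disc, and equal to one on the disc of radius $\frac12$. Summing over retained discs of color $t$ at all scales, put
$$w_t(x)=\sum_b\delta_kr_k^2\,\varphi\big((x-x_b)/r_k\big).$$
The terms have disjoint supports and $C^2$ norms $O(\delta_k)\to0$. So $w_t$ is $C^2$, with bounded norm.

Take a smooth cutoff $\chi$ supported in the interior of $W$ and equal to one on $W_0$. Put $v(y)=\chi(y)(1,y)\in\mathbb R^3$. Then $|v(y)-v(y')|\succsim|y-y'|$ for $y\in\mathcal Y$ and $y'\in W_0$. Define
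$$G(x,y)=\prod_{|t|\le4}|v(T_tx)-v(y)|^2+\sum_{t=0}^4w_t(x)\,|v(T_tx)-v(y)|^2 .$$
This function is nonnegative and vanishes on the graph of $T^\star$.

Expanding $G$ gives a bounded number of products as in Lemma C.1, plus functions of $x$ alone or $y$ alone. The latter have the same integral under every coupling. Lemma C.1 therefore gives costs in $\mathcal C$ for which $\gamma_{T^\star}$ is optimal, and
$$Q(\gamma)-\mathrm{GW}^2\succsim\int G\,d\gamma\quad\text{for every coupling }\gamma.\tag{7}$$

**Step 3: two cases.** Let $F$ be an $L$-Lipschitz measure-preserving homeomorphism, and let $n=2^k$ with $\delta_k>0$. Suppose a cell retains its disc of color $t$, but $|F(x)-T_tx|>1/n$ throughout the cell.

The points of this cell within $r_k/2$ of $x_b$ have area $\succsim r_k^2$. At such a point, if $|F(x)-T_tx|\le\varrho$, the product in $G$ is $\succsim n^{-2}$. Otherwise, the sum in $G$ is $\succsim\delta_k^3n^{-2}$. So the cell contributes $\succsim\delta_k^5n^{-4}$ to $\int G\,d\gamma_F$.

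If this happens in at least a fraction $\beta/2$ of the cells for some color, then $\int G\,d\gamma_F\succsim\delta_k^5n^{-2}$. Otherwise Lemma C.2 applies, and the product in $G$ is $\succsim1$ on the set it provides. In either case,
$$\int G\,d\gamma_F\succsim\min\{\delta_k^5n^{-2},\ n^2/L\}.\tag{8}$$

Let $n=2^k$ be the smallest power of two that is at least $\max(n_0,L^{1/4})$. For (i), take $\delta_k=\delta$ at this scale and zero at all others. For (ii), take $\delta_k=\delta/(2k)$ at every scale, which does not depend on $L$. Both claims follow from (7) and (8). No bound on $\mathrm{Lip}\,F^{-1}$ was used. ∎

### C.5 Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* For bounded $L$, and for $d=1$, the identity map gives the upper bounds. For large $L$, we combine the results of Sections A and B:

- For $d\ge3$, use Lemma A.3 and Proposition B.1 with $n\asymp L^{1/3}$.
- For reversible pairs in the plane, use Lemma A.2 and Proposition B.2 with $n\asymp L^{1/4}$.
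- For forward maps in the plane, use Lemma A.4 and Proposition B.3 with $n\asymp L^{1/3}$.

The lower bounds for $d\ge2$ follow from Theorem 3(i) and from Theorem 2, with its costs scaled into $\mathcal C$. For $d=1$, the only measure-preserving homeomorphisms are $x\mapsto x$ and $x\mapsto1-x$. For the costs of Theorem 2, both give $Q=\frac12$, while $\mathrm{GW}=0$. ∎

*Proof of Corollary 4.* The rounding in Lemma A.2 moves any coupling by $O(1/n)$ in $W_2$. Proposition B.2 then gives the upper bound.

For the lower bound, take $T^\star$ and $G$ from the proof of Theorem 3(i). The function $G$ extends to a nonnegative function on $\mathbb R^4$ with bounded second derivatives, and it vanishes on the graph of $T^\star$. Its gradient therefore vanishes there too. By (8) and Taylor's formula,
$$L^{-1/2}\precsim\int G\,d\gamma_F\precsim W_2^2(\gamma_F,\gamma_{T^\star}).\qquad∎$$

## D Auxiliary Lemmas

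**Lemma D.1** (Optimal matching; see [7], following [1]). *For $d\ge3$, the empirical measure $\hat\lambda_M$ of $M$ independent uniform points in $[0,1]^d$ satisfies $\mathbb E\,W_2^2(\hat\lambda_M,\lambda)\precsim M^{-2/d}$.*

**Lemma D.2** (Gabber and Galil [6]). *On $\mathbb R^2/\mathbb Z^2$, let $S(x)=(x_1+x_2,x_2)$ and $S'(x)=(x_1,x_1+x_2)$. There is $c>0$ such that every $f\in L^2$ with mean zero satisfies*
$$\|f-f\circ S\|_2^2+\|f-f\circ S'\|_2^2\ge c\|f\|_2^2 .$$

**Lemma D.3** (Lee [10], Theorem 1.1). *Suppose the intersection graph of finitely many path-connected subsets of the plane has $m$ edges. Then one can delete $O(\sqrt m)$ vertices so that every remaining component contains at most two thirds of the original vertices.*
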